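# A Short Proof of the Benign Overfitting Bound for Constant-Stepsize SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with a constant stepsize and iterate averaging can generalize in overparameterized linear regression without explicit regularization. Zou, Wu, Braverman, Gu and Kakade quantified this by a sharp excess risk bound that depends on the whole covariance spectrum. We prove their theorem in one page, under the same assumptions, for the same stepsizes, and with smaller constants. The proof follows a single number, the time-averaged *noise level* of the stochastic gradients: (i) the variance of the averaged iterate is controlled by this number times an effective dimension, and (ii) the number satisfies a linear inequality, obtained by telescoping the squared distance to the optimum. No operator calculus, feedback kernel, or splitting of SGD into two processes is needed. The same formulas give the matching lower bound, the upper bound for tail averaging, and a bound under a relaxed moment condition proposed in the original paper.

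## 1 Introduction

Models with more parameters than samples often predict well without being explicitly regularized. In linear regression this can be understood precisely. Bartlett et al. (2020) did so for the minimum-norm interpolator, and Zou et al. (2021a) did so for averaged SGD, for which they proved matching upper and lower bounds in terms of the covariance spectrum.

The difficulty in the SGD bound is a feedback loop: the gradient noise depends on the current error, which depends on all earlier gradient noise. The original proof resolves this loop with operators on covariance matrices, in eleven lemmas. Later proofs use a recursion for the diagonals of those matrices (Meterez et al., 2025) or a scalar convolution kernel (Zhao et al., 2026). We show that the loop need only be resolved *on average over time*, where it becomes one linear inequality in one unknown.

**SGD for linear regression.** Let $\mathcal H$ be a separable Hilbert space, of finite or infinite dimension, and let $\mathcal D$ be a distribution on $\mathcal H\times\mathbb R$. The risk of $w\in\mathcal H$ is
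$$L(w)=\tfrac12\,\mathbb E_{(x,y)\sim\mathcal D}\,(y-\langle w,x\rangle)^2 .$$
Given a fixed $w_0$, a stepsize $\gamma>0$ and i.i.d. samples $(x_t,y_t)\sim\mathcal D$, averaged SGD computes
$$w_t=w_{t-1}-\gamma g_t,\qquad g_t=(\langle w_{t-1},x_t\rangle-y_t)\,x_t,\qquad \overline w_N=\frac1N\sum_{t=0}^{N-1}w_t .$$

**Our contributions.** Our main contribution is the proof in Section 4 of the main theorem of Zou et al. (2021a, Theorem 2.1). It allows infinite dimension, non-Gaussian features and misspecified noise. Its two ingredients, a martingale expansion and a telescoping sum, are classical and are credited in Section 3. The simplification comes from observing that one bound on the stochastic gradients serves both, so that together they already prove the sharp result.

We also record three consequences of the argument. None of them is used in the main proof.

1. The matching lower bound follows from the same risk identity (Theorem 2.2).
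2. The upper bound for tail averaging follows from a truncated form of the same telescoping sum (Theorem 5.1).
3. The upper bound extends to a moment condition that includes one-hot features, as Zou et al. conjectured (Proposition 6.1).

**Notation.** We write $\|u\|_A^2=\langle u,Au\rangle$ for a positive semidefinite (PSD) operator $A$, and $\preceq$ for the PSD order. For a scalar $z$, we write $z^+=\max\{z,0\}$, and $\mathbb Ez^2$ means $\mathbb E[z^2]$.

## 2 Main Results

We state the upper and lower bounds, and then compare our proof with the earlier ones.

### 2.1 Risk Bounds for Averaged SGD

The assumptions are those of Zou et al. (2021a).

**Assumption 2.1 (Regularity).** The moments $\mathbb E\|x\|^4$ and $\mathbb Ey^2$ are finite, $H:=\mathbb E[xx^\top]$ is strictly positive definite, and $L$ has a minimizer $w^*$.

**Assumption 2.2 (Fourth moment).** For some $\alpha>0$ and every PSD $A$,
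$$\mathbb E[xx^\top Axx^\top]\preceq\alpha\operatorname{tr}(HA)\,H .$$

**Assumption 2.3 (Noise).** The residual $\xi:=y-\langle w^*,x\rangle$ satisfies $\mathbb E[\xi^2xx^\top]\preceq\sigma^2H$.

The residual may depend on $x$, and its conditional mean need not vanish.

Since $H$ has finite trace, it has an orthonormal eigenbasis $(v_i)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Write $u[i]=\langle v_i,u\rangle$, and set
$$\eta_t=w_t-w^*,\qquad \mu_i=\min\{1,N\gamma\lambda_i\},\qquad k^*=\max\{k:\lambda_k\ge 1/(N\gamma)\},$$
with $k^*=0$ if there is no such $k$. The bounds involve three quantities:
$$
\begin{aligned}
B&:=\sum_i\frac{\mu_i^2\,\eta_0[i]^2}{N^2\gamma^2\lambda_i}
&&=\frac{1}{N^2\gamma^2}\|\eta_0\|^2_{H_{0:k^*}^{-1}}+\|\eta_0\|^2_{H_{k^*:\infty}},\\
\Delta&:=\sum_i\frac{\mu_i\,\eta_0[i]^2}{N\gamma}
&&=\frac1{N\gamma}\|\eta_0\|^2_{I_{0:k^*}}+\|\eta_0\|^2_{H_{k^*:\infty}},\\
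D&:=\sum_i\mu_i^2
&&=k^*+N^2\gamma^2\sum_{i>k^*}\lambda_i^2 .
\end{aligned}
$$
The subscripts $0{:}k^*$ and $k^*{:}\infty$ restrict an operator to the coordinates $i\le k^*$ and $i>k^*$.

**Theorem 2.1 (Upper bound).** *Under Assumptions 2.1–2.3, if $\gamma<1/(\alpha\operatorname{tr}H)$, then for every $N\ge1$,*
$$\mathbb EL(\overline w_N)-L(w^*)\le\frac B2+\frac{\sigma^2+\alpha\Delta}{1-\gamma\alpha\operatorname{tr}H}\cdot\frac DN .$$

The bound of Zou et al. (2021a, Theorem 2.1) is $2\cdot\mathrm{EffectiveBias}+2\cdot\mathrm{EffectiveVar}$, where in our notation
$$\mathrm{EffectiveBias}=B,\qquad \mathrm{EffectiveVar}=\frac{\sigma^2+2\alpha\Delta}{1-\gamma\alpha\operatorname{tr}H}\cdot\frac DN .$$
Theorem 2.1 therefore implies it term by term. The terms in $B$ and $\Delta$ improve by a factor of four, and the term in $\sigma^2$ by a factor of two.

**A lower bound.** Call the model *well specified* if $\xi$ is independent of $x$, with mean zero and variance $\sigma^2$. The converse also requires a lower bound on the fourth moment.

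**Assumption 2.4 (Fourth moment, lower bound).** For some $\beta\ge0$ and every PSD $A$,
$$\mathbb E[xx^\top Axx^\top]-HAH\succeq\beta\operatorname{tr}(HA)\,H .$$

**Theorem 2.2 (Lower bound).** *For a well-specified model satisfying Assumptions 2.1 and 2.4, if $\gamma<1/\lambda_1$ and $N\ge2$, then*
$$\mathbb EL(\overline w_N)-L(w^*)\ge\frac B6+\Big(\frac{\sigma^2}{45}+\frac{\beta\Delta}{150}\Big)\frac DN .$$

This implies Theorem 2.2 of Zou et al. (2021a), which has denominators $100$, $50$ and $1000$ and assumes $N\ge500$. Zhao et al. (2026) had already reached the range $N\ge2$, for $\gamma\le1/(2\lambda_1)$. The proof is in Appendix A.

### 2.2 Comparisons to Earlier Proofs

Each of the three proofs below splits SGD into a noiseless process started at $w_0$ and a noisy process started at $w^*$.

**The operator proof.** Zou et al. (2021a) track the second-moment matrices of both processes. For each process they invert an operator on matrices to obtain a crude bound, and substitute it back into the recursion to obtain a sharp one.

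**The diagonal proof.** Meterez et al. (2025) track only the diagonals of these matrices. They treat the noiseless process by a telescoping sum and further recursions for the iterates and their partial sums. They treat the noisy process through its stationary point, using the Sherman–Morrison formula. Their argument is written for Gaussian features and independent noise, with a remark that it extends to Assumption 2.2.

**The kernel proof.** Zhao et al. (2026) is the work closest to ours. They address the finer problem of matching bounds for tail averaging, and recover the bounds for full averaging as a special case. They start from an exact trajectory identity, whose filter weights also appear in (5) below. They then control the feedback through a propagation kernel and a coefficient $\chi_{s,N}$, the largest relative gain of the weights under convolution with that kernel. Their upper bound assumes $\gamma\le1/(2\lambda_1)$ and $\chi_{s,N}<1$, and the coefficient is estimated separately.

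**The present proof.** We keep SGD as one process and never solve a second-moment recursion or estimate the risk of an individual iterate. The whole feedback analysis is the inequality
$$Q\le\sigma^2+\alpha\Delta+\gamma\alpha\operatorname{tr}(H)\,Q$$
for the noise level $Q$, and this inequality comes from expanding one square.

## 3 Further Related Work

The expansion of an averaged iterate into a deterministic term and weighted martingale differences goes back to Polyak and Juditsky (1992). It is a standard tool for least squares with additive gradient noise; see Dieuleveut et al. (2017). For noise that depends on the iterate, Bach and Moulines (2013) and Dieuleveut and Bach (2016) use a perturbation expansion, while Jain et al. (2017) use the stationary covariance.

Another approach describes the successive risks by a Volterra equation or inequality (Paquette et al., 2021; Jahn et al., 2026). In particular, Wan and Fang (2026, Appendix A.3) apply martingale orthogonality to the unsplit SGD recursion, as we do. They then use a Volterra inequality to obtain rates for power-law spectra.

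Bounding cumulative loss by telescoping a squared distance is the classical analysis of online gradient descent (Cesa-Bianchi et al., 1996; Zhang, 2004). The refinement that keeps the final distance and compares it with gradient descent appears, for the noiseless process, in the tail-averaging appendix of Zou et al. (2021a) and in Meterez et al. (2025). There it is one step in a longer covariance analysis. We apply it to the noisy iterates themselves, where it replaces that analysis.

## 4 Proof of the Upper Bound

This section is the complete proof of Theorem 2.1. Section 4.1 defines the noise level, Section 4.2 bounds the risk in terms of it, and Section 4.3 bounds the noise level.

### 4.1 Preliminaries

Optimality of $w^*$ gives $\mathbb E[\xi x]=0$. Hence $L(w)-L(w^*)=\frac12\|w-w^*\|_H^2$, and the mean of $g_t$ given the first $t-1$ samples is $H\eta_{t-1}$.

Assumption 2.2 with $A=v_iv_i^\top$ says that $\mathbb E\big[x[i]^2\langle u,x\rangle^2\big]\le\alpha\lambda_i\|u\|_H^2$ for every $u$. In particular $\lambda_1^2\le\mathbb Ex[1]^4\le\alpha\lambda_1^2$, so $\alpha\ge1$ and $\gamma\lambda_1<1$. By Bernoulli's inequality, for integers $n\ge0$,
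$$0\le\phi_i(n):=1-(1-\gamma\lambda_i)^n\le\min\{1,n\gamma\lambda_i\}.\tag{1}$$

We have $g_t[i]=(\langle\eta_{t-1},x_t\rangle-\xi_t)\,x_t[i]$, and $(x_t,\xi_t)$ is independent of $\eta_{t-1}$. The inequality $(a-b)^2\le2a^2+2b^2$ and Assumptions 2.2 and 2.3 give
$$\mathbb Eg_t[i]^2\le2\lambda_i\big(\sigma^2+\alpha\,\mathbb E\|\eta_{t-1}\|_H^2\big).\tag{2}$$
Summing over $i$ shows, by induction on $t$, that every $g_t$ and $\eta_t$ is square integrable. Summing over $t$ instead gives
$$\sum_{t=1}^N\mathbb Eg_t[i]^2\le2N\lambda_iQ,\qquad\text{where}\quad Q:=\sigma^2+\frac\alpha N\sum_{t=0}^{N-1}\mathbb E\|\eta_t\|_H^2<\infty.\tag{3}$$
We call $Q$ the *noise level*.

### 4.2 The Bias-Variance Decomposition

The centered gradients $\zeta_t=g_t-H\eta_{t-1}$ are martingale differences, and $\mathbb E\zeta_t[i]^2\le\mathbb Eg_t[i]^2$. The update reads $\eta_t=(I-\gamma H)\eta_{t-1}-\gamma\zeta_t$, so
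$$\eta_n[i]=(1-\gamma\lambda_i)^n\eta_0[i]-\gamma\sum_{t=1}^n(1-\gamma\lambda_i)^{n-t}\zeta_t[i].\tag{4}$$
Averaging over $0\le n<N$ and summing the geometric series,
$$(\overline w_N-w^*)[i]=\frac{\phi_i(N)}{N\gamma\lambda_i}\,\eta_0[i]-\frac1{N\lambda_i}\sum_{t=1}^N\phi_i(N-t)\,\zeta_t[i].$$
The terms on the right are orthogonal in $L^2$. Taking second moments, multiplying by $\lambda_i/2$ and summing over $i$ gives
$$\mathbb EL(\overline w_N)-L(w^*)=\sum_i\frac{\phi_i(N)^2\,\eta_0[i]^2}{2N^2\gamma^2\lambda_i}+\sum_i\sum_{t=1}^N\frac{\phi_i(N-t)^2\,\mathbb E\zeta_t[i]^2}{2N^2\lambda_i}.\tag{5}$$
By (1), each value of $\phi_i$ here is at most $\mu_i$. Thus (3) yields
$$\mathbb EL(\overline w_N)-L(w^*)\le\frac B2+Q\,\frac DN.\tag{6}$$

### 4.3 Bounding the Noise Level

Square $\eta_t[i]=\eta_{t-1}[i]-\gamma g_t[i]$ and take expectations:
$$2\gamma\lambda_i\,\mathbb E\eta_{t-1}[i]^2=\mathbb E\eta_{t-1}[i]^2-\mathbb E\eta_t[i]^2+\gamma^2\,\mathbb Eg_t[i]^2.\tag{7}$$
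The differences on the right telescope. A second moment is at least the squared mean, so (4) and (1) bound their total over $n$ steps:
$$\eta_0[i]^2-\mathbb E\eta_n[i]^2\le\phi_i(2n)\,\eta_0[i]^2\le2\min\{1,n\gamma\lambda_i\}\,\eta_0[i]^2.\tag{8}$$
Sum (7) over $1\le t\le N$ and over $i$. By (8) and (3),
$$2\gamma\sum_{t=0}^{N-1}\mathbb E\|\eta_t\|_H^2\le2N\gamma\Delta+2N\gamma^2\operatorname{tr}(H)\,Q .$$
Multiplying by $\alpha/(2N\gamma)$ and adding $\sigma^2$, we obtain
$$Q\le\sigma^2+\alpha\Delta+\gamma\alpha\operatorname{tr}(H)\,Q,\qquad\text{that is,}\qquad Q\le\frac{\sigma^2+\alpha\Delta}{1-\gamma\alpha\operatorname{tr}H}.$$
Substituting this into (6) proves Theorem 2.1. ∎

## 5 The Effect of Tail-Averaging

Tail averaging discards the first $s$ iterates and returns $\overline w_{s:s+N}=\frac1N\sum_{t=s}^{s+N-1}w_t$. Let $B_s$ be $B$ with $\eta_0$ replaced by $(I-\gamma H)^s\eta_0$, and define
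$$\nu_i=\min\{1,(s+N)\gamma\lambda_i\},\qquad \Delta_s=\sum_i\frac{\nu_i\,\eta_0[i]^2}{N\gamma},\qquad D_s=\sum_i\mu_i\nu_i .$$

**Theorem 5.1 (Upper bound, tail averaging).** *Under the hypotheses of Theorem 2.1, for every $s\ge0$,*
$$\mathbb EL(\overline w_{s:s+N})-L(w^*)\le\frac{B_s}2+\frac{\sigma^2D_s+\alpha\Delta_sD}{N(1-\gamma\alpha\operatorname{tr}H)} .$$

Theorem 5.1 of Zou et al. (2021a) is this bound with the terms in $B_s$, $\sigma^2$ and $\Delta_s$ multiplied by $4$, $2$ and $8$. To see the correspondence, split the sums at $k^*$ and at their second cutoff $k^\dagger=\max\{k:\lambda_k\ge1/((s+N)\gamma)\}$.

The proof, in Appendix B, telescopes only the part of each $\mathbb E\eta_t[i]^2$ that exceeds $\gamma\sigma^2/(1-\gamma\alpha\operatorname{tr}H)$. This threshold is the stationary bound of Jain et al. (2017).

## 6 Discussion

Under full averaging, the weight $\phi_i(N-t)$ in (5) is comparable to $\mu_i$ throughout the first half of the run. This is why a time average of the noise is enough for a sharp bound. We close with three further points.

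**Scalar versus matrix inequalities.** Summed over $i$, inequality (8) involves only the trace of $\eta_0\eta_0^\top-uu^\top$, where $u=(I-\gamma H)^n\eta_0$. The bias analysis in the arXiv text of Zou et al. (2021a) treats this matrix as PSD, although it is indefinite whenever $\eta_0$ and $u$ are linearly independent. Section 4 needs no such claim and confirms that their theorem is unaffected.

**Relaxing the fourth moment condition.** We used Assumption 2.2 only for $A=v_iv_i^\top$. The proof therefore also covers the version in which $A$ must commute with $H$.

Zou et al. (2021a, Section 7) conjectured that guarantees persist when a multiple of $H^{1/2}AH^{1/2}$ is added to the right side of the assumption. For $A=v_iv_i^\top$, their condition takes the form
$$\mathbb E\big[x[i]^2\langle u,x\rangle^2\big]\le\lambda_i\big(a\|u\|_H^2+\kappa\,u[i]^2\big)\quad\text{for all }i\text{ and }u,\tag{9}$$
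with $a,\kappa\ge0$. One-hot features, studied separately by Zou et al. (2021b), satisfy (9) with $a=0$ and $\kappa=1$. Appendix C proves the following bound.

**Proposition 6.1.** *Suppose that Assumptions 2.1 and 2.3 and condition (9) hold, and that $\theta:=1-\gamma\kappa>\gamma a\operatorname{tr}H$. Then*
$$\mathbb EL(\overline w_N)-L(w^*)\le\Big(\frac1\theta-\frac12\Big)B+\frac{\sigma^2+a\Delta/\theta}{\theta-\gamma a\operatorname{tr}H}\cdot\frac DN .$$

**Limits of time averaging.** After a long burn-in, it matters when the noise entered. Theorem 5.1 discards this information in its $\Delta_s$ term, as the original bound does. We do not recover the finer burn-in estimates of Zhao et al. (2026), and we do not treat lower bounds for tail averaging.

## Appendix A: Proof of the Lower Bound

Since $\mathbb E\|x\|^4<\infty$ and the noise is independent of $x$, the iterates are square integrable by induction. So (4) and (5) hold, and we bound the factors in (5) from below.

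Put $c=3/5$. Concavity gives $1-e^{-z}\ge c\min\{1,z\}$ for $z\ge0$. Hence
$$\phi_i(n)\ge1-e^{-n\gamma\lambda_i}\ge c\,\frac nN\,\mu_i\qquad(0\le n\le N).$$

In a well-specified model, the two terms of $\zeta_t=(x_tx_t^\top-H)\eta_{t-1}-\xi_tx_t$ are uncorrelated. Assumption 2.4 with $A=v_iv_i^\top$, followed by Jensen's inequality, gives
$$\mathbb E\zeta_t[i]^2\ge\lambda_i\big(\sigma^2+\beta\,\mathbb E\|\eta_{t-1}\|_H^2\big)\ge\lambda_ib_t,\qquad b_t:=\sigma^2+\beta\|(I-\gamma H)^{t-1}\eta_0\|_H^2 .$$
Substituting both estimates into (5),
$$\mathbb EL(\overline w_N)-L(w^*)\ge\frac{c^2}2B+\frac{c^2}2\cdot\frac DN\cdot\frac1N\sum_{t=1}^N\Big(1-\frac tN\Big)^2b_t .$$

Both $(1-t/N)^2$ and $b_t$ are nonincreasing in $t$. By Chebyshev's sum inequality, the average of their product is at least the product of their averages. For $N\ge2$ these averages satisfy
$$\frac1N\sum_{t=1}^N\Big(1-\frac tN\Big)^2=\frac{(N-1)(2N-1)}{6N^2}\ge\frac18$$
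and
$$\frac1N\sum_{t=1}^Nb_t=\sigma^2+\frac\beta{N\gamma}\sum_i\frac{\phi_i(2N)}{2-\gamma\lambda_i}\,\eta_0[i]^2\ge\sigma^2+\frac c2\,\beta\Delta,$$
where we used $\phi_i(2N)\ge\phi_i(N)\ge c\mu_i$. Theorem 2.2 follows, since $c^2/2\ge1/6$, $c^2/16\ge1/45$ and $c^3/32\ge1/150$. ∎

## Appendix B: Proof for Tail-Averaging

Write
$$T=s+N,\qquad \rho=\gamma\alpha\operatorname{tr}H,\qquad q=\frac{\sigma^2}{1-\rho},\qquad q_t=\sigma^2+\alpha\,\mathbb E\|\eta_{t-1}\|_H^2 .$$

**The decomposition.** Averaging (4) over $s\le n<T$ gives
$$(\overline w_{s:s+N}-w^*)[i]=\frac{\phi_i(N)(1-\gamma\lambda_i)^s}{N\gamma\lambda_i}\,\eta_0[i]-\frac1{N\lambda_i}\sum_{t=1}^Th_{t,i}\,\zeta_t[i],$$
where $h_{t,i}=\gamma\lambda_i\sum_{n=\max\{s,t\}}^{T-1}(1-\gamma\lambda_i)^{n-t}$. This sum has at most $N$ terms, so $0\le h_{t,i}\le\phi_i(N)\le\mu_i$. Exchanging the order of summation gives $\sum_th_{t,i}=\sum_{n=s}^{T-1}\phi_i(n)\le N\nu_i$. Therefore $\sum_ih_{t,i}^2\le D$ for each $t$, and $\sum_{t,i}h_{t,i}^2\le ND_s$.

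Orthogonality, (2) and $q_t\le q+(q_t-q)^+$ now yield
$$\mathbb EL(\overline w_{s:s+N})-L(w^*)\le\frac{B_s}2+\frac1{N^2}\sum_{t,i}h_{t,i}^2\,q_t\le\frac{B_s}2+\frac{qD_s}N+\frac D{N^2}\sum_{t=1}^T(q_t-q)^+.\tag{10}$$

**Bounding the noise level.** Let $e_{t,i}=\mathbb E\eta_t[i]^2-\gamma q$. Since $q=\sigma^2+\rho q$, we have $q_t-q=\alpha\sum_j\lambda_je_{t-1,j}$. By (7) and (2),
$$e_{t,i}\le(1-2\gamma\lambda_i)\,e_{t-1,i}+2\alpha\gamma^2\lambda_i\sum_j\lambda_je_{t-1,j}.$$
The total coefficient of $e_{t-1,i}$ on the right is $1-2\gamma\lambda_i+2\alpha\gamma^2\lambda_i^2\ge(1-\gamma\lambda_i)^2$, so all coefficients are nonnegative. The inequality therefore remains true when every $e$ is replaced by $e^+$.

We sum that version over $i$ and $1\le t\le T$. This is legitimate because $\sum_ie_{t,i}^+\le\mathbb E\|\eta_t\|^2<\infty$. The result is
$$2\gamma(1-\rho)\sum_{t=1}^T\sum_j\lambda_je_{t-1,j}^+\le\sum_i\big(e_{0,i}^+-e_{T,i}^+\big)\le\sum_i(e_{0,i}-e_{T,i})^+\le2N\gamma\Delta_s,$$
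where the last step is (8) with $n=T$. Hence $\sum_{t=1}^T(q_t-q)^+\le N\alpha\Delta_s/(1-\rho)$, and (10) gives Theorem 5.1. ∎

## Appendix C: Proof under the Relaxed Moment Condition

Condition (9) with $i=1$ and $u=v_1$ gives $\lambda_1\le a\lambda_1+\kappa$. Thus $\gamma\lambda_1<1$, and (1) holds. Define
$$S_i=\frac1N\sum_{t=0}^{N-1}\mathbb E\eta_t[i]^2,\qquad Q=\sigma^2+a\sum_i\lambda_iS_i,\qquad \delta_i=\frac{\mu_i\,\eta_0[i]^2}{N\gamma}.$$
As in Section 4.1, with (9) in place of Assumption 2.2, the iterates are square integrable and
$$\sum_{t=1}^N\mathbb Eg_t[i]^2\le2N\lambda_i(Q+\kappa S_i).$$

Summing (7) over $t$ alone and using (8) gives $\lambda_iS_i\le\delta_i+\gamma\lambda_i(Q+\kappa S_i)$, that is,
$$\theta\lambda_iS_i\le\delta_i+\gamma\lambda_iQ.\tag{11}$$
Multiplying by $a$ and summing over $i$ gives $\theta(Q-\sigma^2)\le a\Delta+\gamma a\operatorname{tr}(H)\,Q$, so
$$\frac Q\theta\le\frac{\sigma^2+a\Delta/\theta}{\theta-\gamma a\operatorname{tr}H}.$$

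Inequality (11) also gives $Q+\kappa S_i\le(Q+\kappa\delta_i/\lambda_i)/\theta$. Moreover $\frac1N\sum_i\mu_i^2\delta_i/\lambda_i\le\gamma B$, because $\mu_i\le1$. By (5),
$$\mathbb EL(\overline w_N)-L(w^*)\le\frac B2+\frac1N\sum_i\mu_i^2(Q+\kappa S_i)\le\Big(\frac12+\frac{\gamma\kappa}\theta\Big)B+\frac Q\theta\cdot\frac DN .$$
Since $\gamma\kappa=1-\theta$, this proves Proposition 6.1. ∎
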